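\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[a4paper, total={7in, 8in}]{geometry}
\usepackage{cite}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ee}{\bm{e}}
\newcommand{\X}{\bm{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\M}{\overline{M}}
\DeclareMathOperator{\se}{se}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exact Rates for Lower Confidence Bounds on a Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Plausible Lipschitz Bounds Overview}

A simulation run at a covariate $\x$ in a metric space $(\mathcal X,s)$ returns a replication $Y_j(\x)\sim N(\mu(\x),\sigma^2(\x))$, where $\mu$ and $\sigma$ are unknown. Plausible screening \cite{EPN} uses the Lipschitz constant $\lambda^\star$ of $\mu$ to carry conclusions from simulated covariates to unsimulated ones. Keslin, Apley and Nelson \cite{KAN} carry out such inference with an estimated constant. Finitely many covariates cannot rule out a steep slope elsewhere, so the natural guarantee for an estimate of $\lambda^\star$ is one-sided.

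A design consists of covariates $\X_1,\ldots,\X_k$ and replication counts $n_1,\ldots,n_k$, chosen before any output is seen. Call a statistic $\Lambda$ \emph{valid} if, for every Lipschitz $\mu$,
$$\PP(\Lambda\le\lambda^\star\mid\text{design})\ge1-\alpha .$$
Its \emph{shortfall} is $\lambda^\star-\Lambda$. Let $\hat\mu_i$ and $\hat\sigma_i$ be the sample mean and standard deviation at $\X_i$, and let $\M_\lambda$ be the class of functions with Lipschitz constant at most $\lambda$. Keslin \cite{Keslin} studies
$$\hat\lambda_\alpha=\inf\Big\{\lambda\ge0:\inf_{\phi\in\M_\lambda}d^1(\phi)\le D_\alpha\Big\},\qquad d^1(\phi)=\sum_{i=1}^k\frac{\sqrt{n_i}\,|\hat\mu_i-\phi(\X_i)|}{\hat\sigma_i}.$$
Given the design, $d^1(\mu)$ is a sum of absolute values of independent Student variables, and $D_\alpha$ is its $1-\alpha$ quantile. Hence $\hat\lambda_\alpha$ is valid. The main assertion of \cite{Keslin} is that
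\begin{equation}\label{eq:power}
\lim_{k\to\infty}\PP\Big(\inf_{\phi\in\M_\lambda}d^1(\phi)>D_\alpha\Big)=1\qquad\text{for every }0\le\lambda<\lambda^\star .
\end{equation}
The argument there covers compact $\mathcal X$ and bounded replication counts. For diverging counts it treats a single summand of $d^1$, and in neither case does it give a rate.

We prove \eqref{eq:power} in both cases under weaker assumptions. On $[0,1]^p$, for mean functions with a H\"older gradient, we then find the exact worst-case order of the shortfall of $\hat\lambda_\alpha$. We also find the smallest order that any valid bound can achieve with any design, and construct a bound that attains it. These results hold jointly in the number of covariates and the number of replications. For a Lipschitz gradient and bounded counts, the orders are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
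 & $p=1$ & $p=2$ & $3\le p\le9$ & $p\ge10$\\ \hline
$\hat\lambda_\alpha$ & $k^{-1/10}$ & $(\log k/k)^{1/12}$ & $k^{-1/(p(p+4))}$ & $k^{-1/(p(p+4))}$\\
best valid bound & $(\log k/k)^{1/5}$ & $(\log k/k)^{1/6}$ & $(\log k/k)^{1/(p+4)}$ & $k^{-4/(5p+7)}$
\end{tabular}
\end{center}
The first row is slow because a candidate $\phi$ can make up for a poor fit where $\mu$ is steep by fitting noise elsewhere, and because $d^1(\mu)$ itself fluctuates. The second row changes form because a valid bound needs pairs of covariates that line up with the gradient, and such pairs are scarce in high dimension. A point estimator achieves $(\log k/k)^{1/(p+4)}$ for every $p$. Thus validity has a polynomial cost from dimension ten onward.

The closest work on rates is that of Huang, Roberts and Calliess \cite{HRC}, who give matching sample complexity bounds for point estimation of $\lambda^\star$ under a smoothness assumption. The rate $(\log k/k)^{1/(p+4)}$ is the classical one for estimating a gradient uniformly \cite{Stone}, and we claim no novelty for it. Lower confidence bounds for measures of roughness go back to Donoho \cite{Donoho}. On an interval they can be obtained by multiscale methods; see D\"umbgen and Spokoiny \cite{DS} and Davies, Kovac and Meise \cite{DKM}. Without noise, the largest observed slope is the familiar lower bound, used by Strongin \cite{Strongin}. That minimizing a contrast over a large class can lose a power of the sample size was shown, for function estimation, by Birg\'e and Massart \cite{BM}. To our knowledge, the rate of $\hat\lambda_\alpha$ and the optimal multivariate rate for valid bounds under noise are new.

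\section{Convergence Rate Proofs}

Fix $\alpha\in(0,1)$, $K\ge1$, $L>0$ and $\beta\in(0,1]$. Consistency needs only the first three of the conditions below. The rates use all six.

\medskip
1. Normal Output: Given the design, the replications are independent and normal. The mean $\mu$ is continuous, and $\sigma:\mathcal X\to(0,\infty)$ is Borel.

2. Random Design: $\mathcal X$ is separable, and the $\X_i$ are i.i.d.\ from a Borel law $\pi$ with full support.

3. Comparable Counts: The $n_i$ are functions of the covariates and satisfy $n\le n_i\le Kn$ for a deterministic integer $n=n(k)\ge3$.

4. Euclidean Covariates: $\mathcal X=[0,1]^p$ with the Euclidean metric, and $\pi$ has a density with values in $[1/K,K]$.

5. Moderate Noise: $1/K\le\sigma\le K$ and $n\ge4$.

6. Smoothness: $\mu$ lies in the class $\mathcal F_\beta$ of differentiable functions with $|\nabla\mu|\le L$ and $|\nabla\mu(\x)-\nabla\mu(\y)|\le L|\x-\y|^\beta$.

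\medskip
The assumptions of \cite{Keslin} imply 1--3 once $\mathcal X$ is replaced by the support of $\pi$.

\begin{theorem}\label{thm:cons}
Under Assumptions 1--3, the limit \eqref{eq:power} holds. The value $\lambda^\star=\infty$ is allowed.
\end{theorem}

For the rates, put $N=kn$, $H(u)=\min\{u,u^2\}$, and
$$q=2p+\frac{\beta(p-1)}2,\qquad m(h)=\min\{kh^p,\;k^2h^q\}.$$
The quantity $m(h)$ will count the aligned pairs within distance $h$ of the steepest point. Note that $m(Ah)\ge A\,m(h)$ for $A\ge1$. With $n_0=\min\{n,k^{2/p}\}$, let
$$R=\sqrt k+R_0,\qquad R_0=\begin{cases}(kn_0)^{1/3},&p=1,\\ \sqrt{kn_0\log(2+k/n_0)},&p=2,\\ \sqrt{n_0}\,k^{1-1/p},&p\ge3.\end{cases}$$
Here $R_0$ will be the gain from fitting noise. The two critical scales are
\begin{align*}
h_1&=\min\big\{h>0:\ m(h)\ge1\ \text{ and }\ m(h)H(\sqrt n\,h^{1+\beta})\ge R\big\},\\
h_*&=\max\Big\{(\log N/N)^{1/(p+2+2\beta)},\ \ (Nk)^{-1/(q+2+2\beta)},\ \ k^{-2/q}\Big\}.
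\end{align*}
In the rate results, positive constants $c,C$ depend only on $p,\beta,L,K,\alpha$ and may change between lines. A subscript $\eta$ allows dependence on $\eta$ as well. ``Large $k$'' refers to a threshold depending on the same quantities. In particular, everything is uniform in $n$.

\begin{theorem}\label{thm:old}
Let $\eta\in(0,1)$ and let $k$ be large.

(a) Under Assumptions 1--6, $\PP(\lambda^\star-\hat\lambda_\alpha\le C_\eta h_1^\beta)\ge1-\eta$.

(b) Let $\pi$ be uniform, $\sigma\equiv1$ and $n_i=n\ge4$. For one function $\mu\in\mathcal F_\beta$, which does not depend on $k$, $n$, $\alpha$ or $\eta$, the probability that $\lambda^\star-\hat\lambda_\alpha\ge c_\eta h_1^\beta$ is at least $1-\eta$ if $p\ge2$, and at least $1-\alpha-\eta$ if $p=1$.
\end{theorem}

\begin{theorem}\label{thm:opt}
(a) The bound $\tilde\lambda_\alpha$ defined in \eqref{eq:new} uses no knowledge of $\beta,L,K,\sigma$ or $\pi$. Under Assumption 1 it is valid for every design in $[0,1]^p$ with all $n_i\ge n\ge4$. Under Assumptions 1--6, for $\eta\in(0,1)$ and large $k$,
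$$\PP\big(|\lambda^\star-\tilde\lambda_\alpha|\le C_\eta h_*^\beta\big)\ge1-\eta .$$

(b) Let $\eta\in(0,1)$, let $k$ be large and let $N\ge k$. Take any deterministic or random design in $[0,1]^p$ with at most $k$ covariates and at most $N$ replications, allocated in any way. Let $\sigma\equiv1$ be known. For every valid $\Lambda$ there is $\mu\in\mathcal F_\beta$ with
$$\PP\big(\lambda^\star-\Lambda\ge c_\eta h_*^\beta\big)\ge1-\alpha-\eta .$$
\end{theorem}

Theorem \ref{thm:opt}(b) concerns the guarantee that $\hat\lambda_\alpha$ provides. It makes no claim about sequential designs, or about bounds whose coverage holds only on average over the design.

To read off the table, define the increasing concave function
$$\gamma(t)=\sqrt t\quad(p=1),\qquad\gamma(t)=\sqrt{t\log(2+t)}\quad(p=2),\qquad\gamma(t)=t^{1-1/p}\quad(p\ge3).$$
We always have $R\le C\sqrt n\,\gamma(k)$, so $h_1\to0$ uniformly in $n$. For bounded $n$ we have $R\asymp\gamma(k)$. Since $m(h)=kh^p$ for $k^{-1/(2p)}\le h\le1$, this gives $h_1\asymp(\gamma(k)/k)^{1/(p+2+2\beta)}$.

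No division of the budget $N$ between $k$ and $n$ makes $\hat\lambda_\alpha$ optimal. Indeed, $H(u)\le u^2$ and $R\ge\sqrt k\ge h_1^{-p/2}$ give
$$h_1\ge\max\big\{N^{-1/(3p/2+2+2\beta)},\,N^{-3/(2(q+2+2\beta))}\big\},$$
which exceeds the value of $h_*$ at $n=4$ by a power of $N$. It is also suggested in \cite{Keslin} that a large $\alpha$ turns $\hat\lambda_\alpha$ into a kind of upper bound. Theorem \ref{thm:old}(b) shows that for $p\ge2$ this can fail with probability tending to one, for every fixed $\alpha$.

We prove Theorem \ref{thm:cons} first. Lemmas \ref{lem:complex}--\ref{lem:gain} then measure the gain from fitting noise, and Lemmas \ref{lem:pairs} and \ref{lem:flat} count aligned pairs. These yield Theorem \ref{thm:old} and Theorem \ref{thm:opt}(b). The new bound comes last.

Throughout, write
$$a_i=\frac{\sqrt{n_i}}{\sigma(\X_i)},\qquad Z_i=a_i(\hat\mu_i-\mu(\X_i)),\qquad W_i=\frac{\sigma(\X_i)}{\hat\sigma_i}.$$
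Given the design, all the $Z_i$ and $W_i$ are independent, $Z_i\sim N(0,1)$, and $W_i^{-2}\sim\chi^2_{n_i-1}/(n_i-1)$. So $\EE W_i\ge1$ and $\PP(W_i\ge1/2)\ge3/4$. Moreover $\EE W_i^{3/2}$ is bounded over $n_i\ge3$, and $\EE W_i^{5/2}$ is bounded over $n_i\ge4$. For a set $I$ of indices let
$$\Delta_I(g)=\sum_{i\in I}W_i\big(|Z_i-a_ig(\X_i)|-|Z_i|\big).$$
We omit $I$ when it contains all indices, so that $d^1(\mu+g)=d^1(\mu)+\Delta(g)$.

Finally, let $\psi(t)=\EE|Z_1-t|-\EE|Z_1|$ and let $\Phi'$ be the standard normal density. Since $\psi''=2\Phi'$, we have $\psi(t)=2t^2\int_0^1(1-u)\Phi'(ut)\,du$. Thus $\psi(t)$ increases in $|t|$, $\psi(t)/t^2$ decreases in $|t|$, and $0\le\psi(t)\le t^2$.

\begin{proof}[Proof of Theorem \ref{thm:cons}]
The weak law of large numbers holds uniformly over independent arrays with bounded moments of order $3/2$. Applied given the design, it shows that $d^1(\mu)=O_{\PP}(k)$ and $d^1(\mu)-D_\alpha=o_{\PP}(k)$. So it suffices to show that, with probability tending to one, $\Delta(g)/k$ exceeds a positive constant for all $g=\phi-\mu$ with $\phi\in\M_\lambda$.

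As $\lambda<\lambda^\star$, there are open balls $B_1,B_2$ and $\delta>0$ with $\mu(\x)-\mu(\y)-\lambda s(\x,\y)\ge2\delta$ on $B_1\times B_2$. There $g(\y)-g(\x)\ge2\delta$, so each $g$ satisfies $|g|\ge\delta$ on the whole of one of the two balls. Passing to subsequences, we may assume that $n\to\infty$ or that $n$ is bounded. If $n\to\infty$, use
$$\Delta(g)\ge\delta\sqrt n\,\min_{j=1,2}\sum_{\X_i\in B_j}\frac{W_i}{\sigma(\X_i)}-2d^1(\mu).$$
Both sums exceed a positive multiple of $k$ with probability tending to one, which settles this case.

Now let $n_i\le\bar n$. Put $\psi_0=\min\{1,\psi(\delta/\sigma)\}$ and $\kappa=\min_j\int_{B_j}\psi_0\,d\pi>0$. Fix $\tau>0$ and choose $b$ with $\pi(\sqrt{\bar n}/\sigma>b)<\tau$. By separability and the continuity of $\mu$, there are finitely many disjoint Borel cells $Q$ of positive mass, with total mass above $1-2\tau$, on each of which $\sqrt{\bar n}/\sigma\le b$ and every $g$ oscillates by at most $\tau/b$. We may take each cell to lie in $B_1$, in $B_2$, or outside both.

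The function $F_Q(t)=k^{-1}\sum_{\X_i\in Q}W_i(|Z_i-a_it|-|Z_i|)$ is convex and vanishes at $0$. For fixed $t$, the weak law gives $F_Q(t)\ge\int_Q\psi(t/\sigma)\,d\pi-o_{\PP}(1)$. So, with probability tending to one, every cell has $F_Q(\pm\tau/b)\ge0$ and $F_Q(\pm\delta)\ge\frac12\int_Q\psi_0\,d\pi$. By convexity and $a_i\le b$,
$$F_Q(t)\ge-\frac\tau k\sum_{\X_i\in Q}W_i\quad\text{for all }t,\qquad F_Q(t)\ge\frac12\int_Q\psi_0\,d\pi\quad\text{for }|t|\ge\delta .$$
Replacing $g$ on each cell by one of its values there changes $\Delta(g)/k$ by at most $\tau k^{-1}\sum_iW_i$. An index outside all cells contributes at least $-W_i|Z_i|$ to $\Delta(g)$. Hence
$$\inf_g\Delta(g)/k\ge\tfrac12(\kappa-2\tau)-C\tau-o_{\PP}(1)$$
with $C$ absolute. Take $\tau$ small.
\end{proof}

From here on $\mathcal X=[0,1]^p$. Put $r=\lceil(kn_0)^{1/(p+2)}\rceil$ and $t_0=k/r^p$. Substitution gives
\begin{equation}\label{eq:scales}
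t_0\ge2^{-p},\qquad\sqrt{n_0}\,r^{p-1}\gamma(t_0)\asymp R_0,\qquad kn_0/r^2\le r^p\le CR_0 .
\end{equation}

\begin{lemma}\label{lem:complex}
Let $n\le k^{2/p}$. Fix at most $k$ points $\x_i\in[0,1]^p$, and let $\xi_i$ be independent and centered with $\EE\xi_i^2\le C$. For $U>0$,
$$\EE\sup\Big\{\Big|\sum_i\xi_if(\x_i)\Big|:f\in\M_{2L\sqrt n},\ \sum_if(\x_i)^2\le U\Big\}\le C\big(\sqrt{UR_0}+R_0\big).$$
\end{lemma}
\begin{proof}
We first show that for any $t\ge1$ points,
\begin{equation}\label{eq:global}
\EE\sup\Big\{\Big|\sum_{i\le t}\xi_if(\x_i)\Big|:f\in\M_1,\ |f|\le\sqrt p\Big\}\le C\gamma(t).
\end{equation}
This is the smoothing argument of Bobkov and Ledoux \cite{BL}. Extend $f$ by reflection to a $2$-periodic function. Its Fourier coefficients satisfy $\sum_{\nu\in\mathbb Z^p}(1+|\nu|^2)|\hat f(\nu)|^2\le C$. The Gaussian smoothing that multiplies $\hat f(\nu)$ by $e^{-\tau^2|\nu|^2}$ changes $f$ by at most $C\tau$. For each character $\chi$ we have $\EE|\sum_i\xi_i\chi(\x_i)|^2\le Ct$. By Cauchy--Schwarz, the left side of \eqref{eq:global} is at most
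$$Ct\tau+C\Big(t\sum_\nu\frac{e^{-2\tau^2|\nu|^2}}{1+|\nu|^2}\Big)^{1/2}.$$
For $\tau\le1$ the series is of order $1$, $\log(2+1/\tau)$ or $\tau^{2-p}$ when $p=1$, $p=2$ or $p\ge3$. Taking $\tau=t^{-1/p}$ gives \eqref{eq:global}.

Now split $[0,1]^p$ into $r^p$ equal cubes. Let $t_Q$ be the number of points in $Q$, and $f_Q$ the average of $f$ over them. Ignore empty cubes. Since $\sum_Qt_Qf_Q^2\le U$,
$$\Big|\sum_Qf_Q\sum_{\x_i\in Q}\xi_i\Big|\le\sqrt U\Big(\sum_Q\frac1{t_Q}\Big(\sum_{\x_i\in Q}\xi_i\Big)^2\Big)^{1/2},$$
and the right side has mean at most $C\sqrt{Ur^p}$. Apply \eqref{eq:global}, rescaled to $Q$, to the remainder $f-f_Q$. By concavity, the remainders contribute at most $C\sqrt n\,r^{-1}\sum_Q\gamma(t_Q)\le C\sqrt n\,r^{p-1}\gamma(t_0)$. The lemma follows from \eqref{eq:scales}.
\end{proof}

\begin{lemma}\label{lem:overfit}
Under Assumptions 1--5, fix the design and a set $I$ of indices. With probability at least $1-\eta$,
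$$\Delta_I(g)\ge c\sum_{i\in I}\min\{ng(\X_i)^2,1\}-C_\eta R_0\qquad\text{for all }g\in\M_{2L}.$$
\end{lemma}
\begin{proof}
If $n>k^{2/p}$, then $R_0\asymp k$, and the claim follows from $\Delta_I(g)\ge-\sum_iW_i|Z_i|$ and Markov's inequality. So let $n\le k^{2/p}$.

If $\bar t$ denotes $t$ clipped to $[-B,B]$, then
$$|z-t|\ge|z-\bar t|-|z|\,1\{|z|>B\}\,\bar t^{\,2}/B^2 .$$
Indeed, by symmetry only $t>B$ needs checking. Then $|z-t|\ge|z-B|$ if $z\le B$, and the right side is negative if $z>B$.

Let $f\in\M_{2L\sqrt n}$ be $\sqrt n\,g$ clipped to $[-2K,2K]$. Put $b_i=a_i/\sqrt n\in[1/K,K^{3/2}]$ and $B_i=2Kb_i\ge2$. The inequality above gives $\Delta_I(g)\ge\sum_{i\in I}F_i(f(\X_i))$, where
$$F_i(y)=W_i\Big(|Z_i-b_iy|-|Z_i|-|Z_i|\,1\{|Z_i|>B_i\}\frac{y^2}{4K^2}\Big).$$
Since $\psi(t)/t^2$ decreases, $\psi(2)>1.2$ and $2\Phi'(2)<0.2$, for $|y|\le2K$ we have
$$\EE F_i(y)\ge\big(\psi(B_i)-2\Phi'(B_i)\big)\frac{y^2}{4K^2}\ge\frac{y^2}{4K^2}.$$
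Also $F_i(0)=0$, and $F_i$ is $CW_i(1+|Z_i|)$-Lipschitz on $[-2K,2K]$.

Symmetrize with independent random signs $\varepsilon_i$. The contraction principle \cite[Theorem 4.12]{LT} states that, if $F_i$ is $L_i$-Lipschitz and $F_i(0)=0$, then $\EE_\varepsilon\sup_y|\sum\varepsilon_iF_i(y_i)|\le2\EE_\varepsilon\sup_y|\sum\varepsilon_iL_iy_i|$ over any bounded set of vectors $y$. Combining it with Lemma \ref{lem:complex} for $\xi_i=\varepsilon_iW_i(1+|Z_i|)$ gives
$$\EE\sup_{f:\,\sum_If(\X_i)^2\le U}\Big|\sum_{i\in I}(F_i-\EE F_i)(f(\X_i))\Big|\le C\big(\sqrt{UR_0}+R_0\big).$$
Take $U_j=2^jAR_0$ for $j\ge0$, with $A\ge1$. By Markov's inequality and a union bound, with probability at least $1-CA^{-1/2}$ the supremum at $U_j$ is at most $U_j/(16K^2)$ for every $j$. For a given $f$, put $U=\sum_If(\X_i)^2$. The first $U_j\ge U$ is at most $2U+AR_0$, so $\Delta_I(g)\ge U/(8K^2)-AR_0$. Since $f^2\ge\min\{ng^2,1\}$, a large $A$ finishes the proof.
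\end{proof}

\begin{lemma}\label{lem:gain}
Let $\pi$ be uniform, $\sigma\equiv1$ and $n_i=n\ge4$. Fix $\theta_0>0$. There are $c=c(p,\theta_0)>0$ and a random $g\in\M_{\theta_0}$, vanishing outside $(1/2,1)^p$, such that $\PP(\Delta(g)\le-cR_0)\to1$ as $k\to\infty$, uniformly in $n$.
\end{lemma}
\begin{proof}
Split $[1/2,1]^p$ into $r^p$ equal cubes. Let $\mathcal G$ consist of the $f\in\M_{\sqrt{n_0}}$ that vanish outside the interiors of these cubes. Such functions satisfy $|f|\le\sqrt{n_0}/r$. Put $\varepsilon_i=\sgn Z_i$ and $\Gamma=\max_{f\in\mathcal G}\sum_i\varepsilon_if(\X_i)$.

We use the lower bound in the optimal matching theorem: for $t\ge1$ independent uniform points $\bm U_i$ in $[0,1]^p$,
$$\EE\sup_{f\in\M_1}\sum_{i\le t}\big(f(\bm U_i)-\EE f(\bm U_i)\big)\ge c\gamma(t).$$
For $p=2$ this is due to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}; see \cite[Section 7]{BL} for all $p$. By symmetrization, $\EE\sup_f\sum_{i\le t}\varepsilon_if(\bm U_i)\ge c\gamma(t)$, where $f$ ranges over the members of $\M_1$ that vanish at the center.

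Call the concentric cube of half the side length the core of a small cube. The number $T$ of covariates in a core is binomial with mean $4^{-p}t_0\ge8^{-p}$. By the Paley--Zygmund inequality, $\EE\gamma(T)\ge c\gamma(t_0)$. On each core, choose the $\sqrt{n_0/p}$-Lipschitz function that vanishes at the center and maximizes the signed sum over that core. These functions, together with the value zero outside the interiors of the small cubes, extend to a member of $\mathcal G$ by McShane's theorem \cite{McShane}. The extension does not use the signs outside the cores, so those terms have mean zero. By \eqref{eq:scales},
$$\EE\Gamma\ge c\sqrt{n_0}\,r^{p-1}\gamma(t_0)\ge cR_0 .$$
Changing one pair $(\X_i,\varepsilon_i)$ changes $\Gamma$ by at most $2\sqrt{n_0}/r$. The Efron--Stein inequality gives $\operatorname{Var}\Gamma\le Ckn_0/r^2\le CR_0$. As $R_0\ge k^{1/3}$, we have $\Gamma\ge cR_0$ with probability tending to one.

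Let $f$ attain $\Gamma$ and set $g=\theta f/\sqrt n$ with $0<\theta\le\min\{\theta_0,1\}$. Note that $\sum_if(\X_i)^2\le CR_0$. Condition on the design and the signs, which leaves the laws of $|Z_i|$ and $W_i$ unchanged. Since
$$|z-t|-|z|\le-t\sgn z+2|t|\,1\{|z|\le|t|\},$$
the conditional mean of $\Delta(g)$ is at most $(-\theta\Gamma+C\theta^2R_0)\,\EE W_1$. Its conditional variance is at most $CR_0$. Take $\theta$ to be a small constant and apply Chebyshev's inequality.
\end{proof}

A \emph{matching} $\cP$ is a nonempty set of ordered pairs $(i,j)$ with $\X_i\ne\X_j$, in which no index appears twice. When $p=1$, a \emph{block matching} pairs, in order, two disjoint runs of equally many consecutive order statistics. There are at most $k^3$ block matchings.

\begin{lemma}\label{lem:pairs}
Under Assumptions 2, 4 and 6, let $0<h\le1$. With probability at least $1-C/m(h)$, the design admits a matching $\cP$ with $|\cP|\ge c\,m(h)$ such that every $(i,j)\in\cP$ satisfies
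$$|\X_i-\X_j|\ge ch,\qquad\mu(\X_i)-\mu(\X_j)\ge(\lambda^\star-C_1h^\beta)\,|\X_i-\X_j|.$$
If $p=1$, it can be taken to be a block matching.
\end{lemma}
\begin{proof}
Choose $\z$ and a unit vector $\vv$ with $\nabla\mu(\z)=\lambda^\star\vv$. Some cube of side $h$ in $\mathcal X$ contains $\z$. Inside it lies a cube of side $h/\sqrt p$ with an edge parallel to $\vv$. Cut this cube into $T=\lceil h^{-\beta/2}\rceil^{p-1}$ congruent tubes parallel to $\vv$, with cubical cross-sections. In each tube, match as many covariates as possible from the front third to the rear third.

A matched pair has length at least $ch$. Its direction $\ee$ makes an angle of at most $Ch^{\beta/2}$ with $\vv$, so $\langle\ee,\vv\rangle\ge1-Ch^\beta$. On the cube, $|\nabla\mu-\lambda^\star\vv|\le Ch^\beta$. Integrating along the segment gives the slope bound.

It remains to count the pairs. By thinning a Poisson$(k/2)$ number of draws from $\pi$, we can realize a Poisson process of constant intensity $k/(2K)$ inside the design, except with probability $2/k\le2/m(h)$. The number of pairs is then at least a sum of $T$ independent copies of $\min\{A,B\}$, where $A,B$ are independent Poisson variables of mean $\nu\asymp kh^p/T$.

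We have $\EE\min\{A,B\}\ge c\min\{\nu,\nu^2\}$. For $\nu\le8$ use the event $A,B\ge1$, and for $\nu>8$ use Chebyshev's inequality. The variance is at most $\EE AB=\nu^2$, and at most $2\nu$ by Efron--Stein. Since $T\min\{\nu,\nu^2\}\asymp m(h)$, Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:old}(a)]
Let $h=Ah_1$ with $A\ge1$, and $u=\sqrt n\,h^{1+\beta}$. For large $k$ we have $h\le1$. Also $m(h)\ge A$ and $m(h)H(u)\ge AR$. Condition on a design that admits the matching $\cP$ of Lemma \ref{lem:pairs}; this excludes probability at most $C/A$.

Put $\lambda=\lambda^\star-(C_1+1)h^\beta$. If $\lambda<0$ there is nothing to prove. Otherwise, for $\phi\in\M_\lambda$ the function $g=\phi-\mu$ lies in $\M_{2L}$ and has $g(\X_j)-g(\X_i)\ge ch^{1+\beta}$ on every pair. So $\sqrt n|g|\ge cu$ at one member of every pair. If $I$ is the set of matched indices, then with probability at least $1-C/A$, for all these $g$,
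$$\Delta_I(g)\ge cu\sum_{(i,j)\in\cP}\min\{W_i,W_j\}-2\sum_{i\in I}W_i|Z_i|\ge(c_2u-C_2)|\cP|.$$
The second step is Chebyshev's inequality.

If $u\ge2C_2/c_2$, combine this with Lemma \ref{lem:overfit} for the complement of $I$. If $u<2C_2/c_2$, apply Lemma \ref{lem:overfit} to all indices; each pair then contributes at least $cH(u)$. In both cases, outside a further event of probability $\eta/3$,
$$\inf_g\Delta(g)\ge c\,m(h)H(u)-C_\eta R_0\ge(cA-C_\eta)R .$$
The conditional variance of $d^1(\mu)$ is at most $Ck$, so $|d^1(\mu)-D_\alpha|\le C_\eta\sqrt k$ with probability at least $1-\eta/3$. For $A$ large in terms of $\eta$, we obtain $\inf_{\M_\lambda}d^1>D_\alpha$, and hence $\hat\lambda_\alpha\ge\lambda$, with probability at least $1-\eta$.
\end{proof}

Both lower bounds use the functions
$$\mu_{\z,\vv}(\x)=\frac{a\langle\vv,\x-\z\rangle}{1+|\x-\z|^\beta},\qquad\z\in[0,1]^p,\quad|\vv|=1 .$$
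With $\rho=|\x-\z|$ and $\ee=(\x-\z)/\rho$,
$$\nabla\mu_{\z,\vv}(\x)=\frac a{1+\rho^\beta}\Big(\vv-\frac{\beta\rho^\beta}{1+\rho^\beta}\langle\vv,\ee\rangle\ee\Big).$$
The maps $\rho^\beta$ and $\rho^\beta\ee\ee^\top$ are homogeneous of degree $\beta$ and smooth away from $\z$, hence $\beta$-H\"older. Fix $a>0$ so small that every $\mu_{\z,\vv}$ lies in $\mathcal F_\beta$. Each has $\lambda^\star=a$, because
\begin{equation}\label{eq:grad}
|\nabla\mu_{\z,\vv}(\x)|\le\frac a{1+\rho^\beta},\qquad|\nabla\mu_{\z,\vv}(\x)-a\vv|\le2a\rho^\beta .
\end{equation}

\begin{lemma}\label{lem:flat}
Fix any design. Let $\mu=\mu_{\z,\vv}$, $0<h\le c$ and $\lambda=a(1-h^\beta)$. Define
$$w_{ij}=\mu(\X_i)-\mu(\X_j)-\lambda|\X_i-\X_j|,\qquad w_i=\max_jw_{ij}\ge0 .$$

(i) If $w_{ij}>0$, then $\X_i$ and $\X_j$ lie within $Ch$ of $\z$, the direction of $\X_i-\X_j$ is within $Ch^{\beta/2}$ of $\vv$, and $w_{ij}\le Ch^{1+\beta}$.

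(ii) Suppose that $g=0$, or that $\z=0$ and $g\in\M_{a/6}$ vanishes outside $(1/2,1)^p$. Then some $\phi\in\M_\lambda$ has $\phi(\X_i)=\mu(\X_i)+g(\X_i)-w_i$ for all $i$. Moreover $g(\X_i)=0$ whenever $w_i>0$.
\end{lemma}
\begin{proof}
Let $g$ be as in (ii). Along any segment traversed at unit speed, the derivative of $\mu+g$ at $\x$ is almost everywhere at most $a(1-c|\x-\z|^\beta)$. Away from the support of $g$ this follows from \eqref{eq:grad}. On that support the derivative is at most $2a/3+a/6$.

Suppose that $\mu+g$ has slope above $\lambda$ from $\y$ to $\x$. Let $\rho$ be the larger of the distances of these points from $\z$. The segment has length at most $2\rho$, so a quarter of it stays at distance at least $\rho/2$ from $\z$. Hence $c(\rho/2)^\beta/4<h^\beta$, that is, $\rho\le Ch$.

Take $g=0$, and let $\ee$ be the direction of $\x-\y$. By \eqref{eq:grad}, $1-h^\beta<\langle\vv,\ee\rangle+2\rho^\beta$, so $|\ee-\vv|\le Ch^{\beta/2}$. The excess is at most $(a-\lambda)|\x-\y|\le Ch^{1+\beta}$. This proves (i).

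For small $h$, the function $g$ vanishes within $Ch$ of $\z$. So $\mu$ and $\mu+g$ exceed slope $\lambda$ on the same pairs, by the same amounts. The function $\phi(\x)=\min_j\{(\mu+g)(\X_j)+\lambda|\x-\X_j|\}$ therefore satisfies (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:old}(b)]
Take $\mu=\mu_{0,\vv}$ for a fixed $\vv$. Let $h=\theta h_1$ with $0<\theta<1$, and $u=\sqrt n\,h^{1+\beta}$. Take $g$ from Lemma \ref{lem:gain} with $\theta_0=a/6$, and $\phi\in\M_\lambda$ from Lemma \ref{lem:flat}. Then
$$d^1(\phi)=d^1(\mu)+\Delta(g)+\Delta',\qquad\Delta'=\sum_iW_i\big(|Z_i+\sqrt n\,w_i|-|Z_i|\big),$$
and the $w_i$ depend only on the design.

Let $S$ be the number of $i$ with $w_i>0$. By Lemma \ref{lem:flat}(i), $w_{ij}>0$ confines $\X_i$ to a ball of volume $Ch^p$. Given $\X_i$, it confines $\X_j$ to a cone of volume $Ch^{p+\beta(p-1)/2}$. Counting points, and then pairs, gives $\EE S\le C\,m(h)$.

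One of the two inequalities defining $h_1$ is an equality at $h_1$. If $m(h_1)=1$, then $\PP(\Delta'\ne0)\le\EE S\le C\theta$. Otherwise $m(h)H(u)\le\theta R$. In that case, if $u\ge1$, then $\EE|\Delta'|\le Cu\,\EE S\le C\theta R$. If $u<1$, the mean and variance of $\Delta'$ given the design both lie in $[0,Cu^2S]$, so $\EE|\Delta'|\le C(\theta R+\sqrt{\theta R})\le C\sqrt\theta R$. In every case,
\begin{equation}\label{eq:cost}
\PP(\Delta'>\theta^{1/4}R)\le C\theta^{1/4}.
\end{equation}

If $p\ge2$, then $R_0/\sqrt k\to\infty$ uniformly in $n$, while $d^1(\mu)-D_\alpha=O_{\PP}(\sqrt k)$. By Lemma \ref{lem:gain}, $d^1(\mu)+\Delta(g)\le D_\alpha-cR$ with probability tending to one.

If $p=1$, note that the summands of $d^1(\mu)$ have bounded moments of order $5/2$ and variances at least $\operatorname{Var}|Z_1|$. Lyapunov's central limit theorem thus holds uniformly in $n$, and it gives $\PP(d^1(\mu)\le D_\alpha-c_\eta\sqrt k)\ge1-\alpha-\eta/3$ for large $k$. By Lemma \ref{lem:gain}, $d^1(\mu)+\Delta(g)\le D_\alpha-c_\eta R$ with probability at least $1-\alpha-\eta/2$.

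Now choose $\theta$ small in \eqref{eq:cost}. With the stated probability $d^1(\phi)\le D_\alpha$, and then $\hat\lambda_\alpha\le\lambda=\lambda^\star-a\theta^\beta h_1^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}(b)]
Let $h=\theta h_*$ with $0<\theta<1$. We give a prior on $\mathcal F_\beta$, not depending on the design, under which $\lambda^\star-\Lambda\ge ch^\beta$ has average probability at least $1-\alpha-\eta$ for each fixed design. Averaging over the design then proves the claim.

Suppose first that $h_*$ equals its second or third term. Take $\mu=\mu_{\z,\vv}$, with $\z$ uniform on the cube and $\vv$ independent and uniform on the sphere. Consider the ball of radius $Ch$ about $\z$ from Lemma \ref{lem:flat}. By Markov's inequality, outside a set of $\z$ of measure $\eta/2$, it contains at most $C_\eta kh^p$ covariates and at most $C_\eta Nh^p$ replications. Fix such a $\z$. A given pair in the ball has $w_{ij}>0$ with probability at most $Ch^{\beta(p-1)/2}$ over $\vv$. Therefore
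$$\PP_{\vv}(\text{some }w_i>0)\le C_\eta k^2h^q,\qquad\EE_{\vv}\sum_in_iw_i^2\le C_\eta Nk\,h^{q+2+2\beta}.$$
One of the two right sides is at most $C_\eta\theta^2$.

Let $\phi\in\M_\lambda$ come from Lemma \ref{lem:flat}(ii) with $g=0$. The total variation distance between the laws of the output under $\mu$ and $\phi$ is zero if all $w_i$ vanish. By Pinsker's inequality it is always at most $\frac12(\sum_in_iw_i^2)^{1/2}$. Its prior mean is thus at most $\eta/2+C_\eta\theta\le\eta$ for small $\theta$. Validity under $\phi$ gives $\PP_\phi(\Lambda\le\lambda)\ge1-\alpha$. Hence $\Lambda\le\lambda^\star-ah^\beta$ with average probability at least $1-\alpha-\eta$ under $\mu$.

If $h_*$ equals its first term, we use the standard mixture of bumps (see, e.g., \cite{DS}). Take $J=\lfloor1/h\rfloor^p$ disjoint cubes of side $h$ with lower corners $\z_j$. Let $\mu_j(\x)=h^{1+\beta}\Psi((\x-\z_j)/h)$, where $\Psi\ne0$ is smooth, supported in $(0,1)^p$, and small enough that $\mu_j\in\mathcal F_\beta$. Each $\mu_j$ has Lipschitz constant $ch^\beta$. The prior is uniform on these functions.

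At least $(1-\eta/2)J$ of the cubes receive at most $2N/(\eta J)$ replications. Under $\mu=0$, the likelihood ratios of distinct $\mu_j$ are independent. So the uniform mixture over these cubes has $\chi^2$ divergence from the law under $\mu=0$ at most
$$\frac2J\exp\big(C_\eta Nh^{p+2+2\beta}\big)\le\frac2J\,N^{C_\eta\theta}.$$
Since $J$ grows as a power of $N$, this tends to zero for small $\theta$. Validity gives $\PP_0(\Lambda\le0)\ge1-\alpha$. Hence $\Lambda\le0$ has average probability at least $(1-\eta/2)(1-\alpha-o(1))$ under the prior, which suffices.
\end{proof}

We now construct $\tilde\lambda_\alpha$. It uses data splitting in the sense of Cox \cite{Cox}: part of the output selects a matching, and the rest gives one Student bound for its average slope. For a matching $\cP$ and $y\in\mathbb R^k$, put
$$\ell(\cP)=\sum_{(i,j)\in\cP}|\X_i-\X_j|,\qquad S_\cP(y)=\frac1{\ell(\cP)}\sum_{(i,j)\in\cP}(y_i-y_j),\qquad\se(\cP)=\frac{\sqrt{|\cP|/n}}{\ell(\cP)}.$$
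We identify a function with its vector of values on the design. Clearly $S_\cP(\mu)\le\lambda^\star$.

Use the first $n$ replications at each covariate. Form two groups of $\lfloor n/4\rfloor$ replications, and let $Y_i^+$ and $Y_i^-$ be half the sum and half the difference of the two group means at $\X_i$. Given the design, $Y^+-\mu$ and $Y^-$ are centered Gaussian vectors with the same law. Under Assumption 5 their independent coordinates have variance at most $C/n$.

Below we select a matching $\hat\cP$ from $Y^+$ and $Y^-$. Each of the remaining $n'=n-2\lfloor n/4\rfloor\ge n/2$ replication vectors $Y_t$ gives a number $S_{\hat\cP}(Y_t)$. Let $\bar S$ and $\hat s$ be the sample mean and standard deviation of these numbers, and set
\begin{equation}\label{eq:new}
\tilde\lambda_\alpha=\bar S-t_{1-\alpha,\,n'-1}\,\frac{\hat s}{\sqrt{n'}},
\end{equation}
where $t_{1-\alpha,n'-1}$ is the Student quantile. If all covariates coincide, set $\tilde\lambda_\alpha=0$.

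For $p=1$, let $\hat\cP$ maximize $S_\cP(Y^+)-2V\se(\cP)$ over block matchings, where
$$V=\max_{\text{block }\cP}\frac{|S_\cP(Y^-)|}{\se(\cP)}+\sqrt{\log N}.$$

For $p\ge2$ we first estimate the gradient by Lepski's method \cite{Lepski}. Consider the levels $l\ge0$ with $k2^{-lp}\ge\log^2k$. On each cube of the dyadic partition of side $2^{-l}$, fit an affine function to $y$ by least squares. Let $G_l(y)$ be the piecewise constant field of fitted gradients, set to zero where the fit is not unique. Write $\|\cdot\|$ for the supremum norm of a vector field, and put
$$\omega_l=\sqrt{2^{l(p+2)}\log N/N},\qquad V_l=\|G_l(Y^-)\|+\omega_l .$$
Let $\hat l$ be the smallest level $l$ with $\|G_l(Y^+)-G_{l'}(Y^+)\|\le2(V_l+V_{l'})$ for all levels $l'\ge l$, and let $G=G_{\hat l}(Y^+)$. Take $\hat\cP$ to maximize, over all matchings,
\begin{equation}\label{eq:score}
\frac1{\ell(\cP)}\sum_{(i,j)\in\cP}\int_0^1\big\langle G(\X_j+t(\X_i-\X_j)),\,\X_i-\X_j\big\rangle\,dt\;-\;\se(\cP).
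\end{equation}
For each value of $|\cP|$ this is a linear-fractional problem, which bisection reduces to weighted matching. The field $G$ draws on all covariates, whether or not they are aligned. This is why no logarithm appears in the last two terms of $h_*$.

\begin{lemma}\label{lem:pilot}
Under Assumptions 1--6, for every $p\ge1$, with probability tending to one uniformly as $k\to\infty$,
$$\|G-\nabla\mu\|\le C(\log N/N)^{\beta/(p+2+2\beta)}+C(\log^2k/k)^{\beta/p}.$$
In particular, the point estimator $\|G\|$ of $\lambda^\star$ has at most this error.
\end{lemma}
\begin{proof}
For a level $l$ cube $Q$ with center $\x_Q$, let $\zeta_i=(1,2^l(\X_i-\x_Q))$. The mean of $\sum_{\X_i\in Q}\zeta_i\zeta_i^\top$ has all eigenvalues of order $k2^{-lp}$. By Bernstein's inequality for each entry, the matrix itself has this property except with probability $Ce^{-c\log^2k}$. There are at most $2k$ cubes in all, so we may condition on a design for which it holds in every cube.

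On $Q$, the function $\mu$ differs from its tangent plane at $\x_Q$ by at most $C2^{-l(1+\beta)}$. Hence $\|G_l(\mu)-\nabla\mu\|\le C_0\,2^{-l\beta}$. Each coordinate of $G_l(Y^-)$ is Gaussian with variance at most $C\omega_l^2/\log N$. As there are at most $N$ cubes per level, $\EE\|G_l(Y^-)\|\le C\omega_l$. By Gaussian concentration, $\|G_l(Y^-)\|$ and $\|G_l(Y^+-\mu)\|$ are both within $\omega_l/2$ of their common mean, except with probability $4N^{-c}$. There are $O(\log k)$ levels, so with probability tending to one,
\begin{equation}\label{eq:calib}
\|G_l(Y^+-\mu)\|\le V_l\le C\omega_l\qquad\text{for all }l .
\end{equation}

Let $l_0$ be the first level with $C_0\,2^{-l\beta}\le\omega_l$, or the last level if there is none. By \eqref{eq:calib}, $l_0$ passes the test defining $\hat l$. So $\hat l\le l_0$, and
$$\|G-\nabla\mu\|\le2(V_{\hat l}+V_{l_0})+V_{l_0}+C_0\,2^{-l_0\beta}\le C(\omega_{l_0}+2^{-l_0\beta}).$$
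For large $k$ we have $l_0\ge1$, and level $l_0-1$ violates the inequality defining $l_0$. Thus $\omega_{l_0}\le C2^{-l_0\beta}$. Finally, $2^{-l_0}\le C\max\{(\log N/N)^{1/(p+2+2\beta)},(\log^2k/k)^{1/p}\}$ by the definition of $l_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}(a)]
Given the design and $Y^\pm$, the numbers $S_{\hat\cP}(Y_t)$ are i.i.d.\ normal with mean $S_{\hat\cP}(\mu)\le\lambda^\star$. So $\tilde\lambda_\alpha$ is valid. Under Assumption 5 their variance is at most $2K^2n\se(\hat\cP)^2$. The Student quantiles are bounded over $n'\ge2$, so
$$|\tilde\lambda_\alpha-S_{\hat\cP}(\mu)|\le C_\eta\se(\hat\cP)$$
with probability at least $1-\eta/2$. Define $\mathcal L(\cP)=(\lambda^\star-S_\cP(\mu))+\se(\cP)$, a sum of two nonnegative terms. It remains to show that $\mathcal L(\hat\cP)\le C_\eta h_*^\beta$ with probability at least $1-\eta/2$.

Let $h=Ah_*$. Since $h_*\ge k^{-2/q}\ge k^{-1/p}$, we have $m(h)\ge A$. Choose $A$ so that the matching $\cP_0$ of Lemma \ref{lem:pairs} exists with probability at least $1-\eta/4$. It satisfies
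$$\lambda^\star-S_{\cP_0}(\mu)\le C_1h^\beta,\qquad\se(\cP_0)\le\frac{C}{h\sqrt{n\,m(h)}}=\frac{Ch^\beta}{\sqrt{\min\{Nh^{p+2+2\beta},\,Nkh^{q+2+2\beta}\}}}\le Ch^\beta .$$

Let $p\ge2$. Then $q>2p$, so Lemma \ref{lem:pilot} gives $\|G-\nabla\mu\|\le Ch_*^\beta$ with probability tending to one. For every matching, the score \eqref{eq:score} is within $\|G-\nabla\mu\|$ of $\lambda^\star-\mathcal L(\cP)$. Therefore
$$\mathcal L(\hat\cP)\le\mathcal L(\cP_0)+2\|G-\nabla\mu\|\le Ch^\beta .$$

Let $p=1$. The at most $k^3$ Gaussian variables $S_\cP(Y^-)/\se(\cP)$ have bounded variances. The argument for \eqref{eq:calib} shows that, with probability tending to one,
$$\max_{\text{block }\cP}\frac{|S_\cP(Y^+-\mu)|}{\se(\cP)}\le V\le C\sqrt{\log N}.$$
On this event the selection rule gives $S_{\hat\cP}(\mu)-V\se(\hat\cP)\ge S_{\cP_0}(\mu)-3V\se(\cP_0)$. Here $m(h)=kh$ and $Nh^{3+2\beta}\ge\log N$, so $\se(\cP_0)\le Ch^\beta/\sqrt{\log N}$. As $V\ge1$, we again obtain $\mathcal L(\hat\cP)\le Ch^\beta$.
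\end{proof}

\end{document}
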